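# ON THE SOLUTION SELECTED BY ELLIPTIC REGULARIZATION IN BV

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularization in $W^{1,p}$, $1<p<\infty$, of the Dirichlet problems for the total variation and for the area, posed in $BV$ on a bounded $C^2$ domain of $\mathbb R^n$ with Lipschitz boundary data. The regularized solutions may be unbounded in $W^{1,p}$, and the limit problem may have many solutions. We prove that the whole family converges in $L^1$ to the unique solution minimizing an explicit boundary integral weighted by the mean curvature. This integral is also the coefficient of $\epsilon^{1/p}$ in the expansion of the minimal value. For the total variation, convergence can fail in a planar domain of class $C^{1,\alpha}$ for all $\alpha<1$. We also construct a smooth planar domain and locally constant boundary data for which the $p$-harmonic functions have no limit as $p\to1$.

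*2020 Mathematics Subject Classification.* Primary 49J40, 49J45; Secondary 35B25, 47A52, 49Q20.

*Key words and phrases.* Variational inequalities, elliptic regularization, embedding, least gradient, minimal surfaces.

## 1. Introduction

Unless stated otherwise, $G\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with $C^2$ boundary, $\varphi:\partial G\to\mathbb R$ is Lipschitz, $1<p<\infty$ and $q=p/(p-1)$. We put $Y=BV(G)$ and $X=W^{1,p}(G)$. Boundary values are traces, and integrals over hypersurfaces refer to surface measure. For $\mu\in\{0,1\}$ let
$$A(v;B)=\int_B\sqrt{\mu^2+|Dv|^2},\qquad J(v)=A(v;G)+\int_{\partial G}|v-\varphi| .$$

Our subject is the variational inequality of the second kind: find $u\in Y$ such that
$$J(v)-J(u)\ge0,\qquad\forall v\in Y.\tag{1}$$
For $\mu=1$ this is the minimal surface problem. For $\mu=0$ it is the least gradient problem, known in image reconstruction as total variation inpainting. We write $S$ for the solution set and $m=\min J$.

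Let $\Pi=\{v\in X: v=\varphi\text{ on }\partial G\}$. Regularizing in the reflexive space $X\subset Y$ leads to the problem: find $u_\epsilon\in\Pi$ such that
$$\epsilon\int_G|\nabla u_\epsilon|^{p-2}\nabla u_\epsilon\cdot\nabla(v-u_\epsilon)+J(v)-J(u_\epsilon)\ge0,\qquad\forall v\in\Pi.\tag{2}$$
Its unique solution minimizes $J_\epsilon(v)=J(v)+\frac\epsilon p\int_G|\nabla v|^p$ over $\Pi$. We put $m_\epsilon=J_\epsilon(u_\epsilon)$.

Regularization through an embedding goes back to Browder and Ton [8]. Djafari Rouhani and Khan [9] developed it for variational inequalities in nonreflexive spaces, with minimal surfaces and image reconstruction as motivation and with $W^{1,2}\subset BV$ among their examples. Their convergence theorems assume that the regularized solutions are bounded in $X$. For (2) this holds only if $S\cap\Pi\ne\emptyset$, which excludes the situations for which $BV$ is needed. When $S\cap\Pi=\emptyset$, compactness still gives cluster points in $S$. However, the usual selection rule, which minimizes the penalty over $S\cap\Pi$ (see [3]), no longer applies.

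Our purpose is to decide whether $u_\epsilon$ converges in this case, and to find the limit. Let $\kappa$ be the sum of the principal curvatures of $\partial G$, with the sign that makes it negative when $G$ is a ball. Define
$$\Lambda(u)=c_p\int_{\partial G}(\kappa^+)^{1/q}\,|u-\varphi|^{1+1/q},\qquad c_p=\frac{q^{1+1/q}}{q+1}.\tag{3}$$
For $p=2$ this is $\frac{2\sqrt2}{3}\int_{\partial G}\sqrt{\kappa^+}\,|u-\varphi|^{3/2}$. Theorem 3.1 states that $\Lambda$ has exactly one minimizer $u^*$ on $S$, and that
$$u_\epsilon\to u^*\ \text{ in }L^1(G),\qquad m_\epsilon=m+\epsilon^{1/p}\Lambda(u^*)+o(\epsilon^{1/p}).\tag{4}$$
No convexity of $G$ and no restriction on the dimension are needed. Although $\Lambda$ involves only a part of the boundary, it determines the limit everywhere. The reason is a uniqueness result: two solutions of (1) with the same trace on $\{\kappa>0\}$ coincide.

Theorem 3.2 shows that, for $\mu=0$, convergence depends both on the smoothness of $\partial G$ and on the form of the approximation. It can fail if $\partial G$ is only $C^{1,\alpha}$ for all $\alpha<1$. Moreover, the other standard approximation, by $p$-harmonic functions with $p\to1$, can diverge in a $C^\infty$ domain. This settles negatively a question left open in [14, Section 3].

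We recall the closest earlier work. For $\mu=1$ the scheme (2) with $p=2$ was studied by Temam [22]; see [4] for recent results. In this case the solution is unique under our assumptions [16], so that convergence is known and our contribution is the expansion in (4). For $\mu=0$, uniqueness holds under a positivity condition on the curvature of the boundary [21], and then the $p$-harmonic functions converge [13]. When $\partial G$ is connected, it also holds among solutions that attain continuous data at every boundary point [12]. Górny [11] describes nonuniqueness in convex domains and selects solutions by adding a Lebesgue norm to the functional. Brezis [5] studies selection by elliptic regularization in one dimension.

For $n=p=2$ and $\mu=0$, problem (2) describes a Bingham flow, and boundary layers of width $\sqrt\epsilon$ along curved cylinders are classical in that subject [17]. Layers of width $\sqrt{p-1}$ for $p$-capacitary potentials appear in [18], [23]. Selecting a minimizer by the next term of an expansion is the method of Anzellotti and Baldo [2]. We know of no earlier proof of (4) in general domains, or of convergence of the whole family for $\mu=0$.

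Section 2 fixes notation and recalls the results that we use. Section 3 proves two-sided estimates for $m_\epsilon$, the uniqueness result and the main theorem, and then gives the counterexamples. Section 4 contains some remarks.

## 2. Preliminaries

We refer to [1], [10] for the basic theory of $BV$.

Let $d$ be the signed distance to $\partial G$, positive in $G$. Fix $d_0>0$ such that, near the closure of $U=\{|d|<d_0\}$, the function $d$ is $C^2$ and the nearest point projection $\pi$ onto $\partial G$ is $C^1$. Put $\nu=\nabla d$. Then $\kappa=\Delta d$ on $\partial G$, and the coordinates $x=y+s\nu(y)$, $y\in\partial G$, have Jacobian
$$j(y,s)=1+\kappa(y)s+O(s^2).$$
We extend $\varphi$ to $U$ as $\varphi\circ\pi$, and every $v\in Y$ to $U\setminus G$ as $\varphi$. Thus $J(v)=A(v;\overline G)$.

The functional $J$ is convex and has compact sublevel sets in $L^1(G)$. Truncation to $[\min\varphi,\max\varphi]$ increases neither $J$ nor $J_\epsilon$. The functions $u_\epsilon$ and all elements of $S$ take their values in this interval.

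Fix $T>\max|\varphi|$ and put $I=(-T,T)$, $Q=G\times I$ and $\Sigma=\partial G\times I$. We write $\chi_v(x,t)=1_{\{v(x)>t\}}$ and identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$.

**Definition 2.1.** A function $\chi\in BV((G\cup U)\times I;\{0,1\})$ is *admissible* if $\chi=\chi_\varphi$ outside $Q$, $\chi=1$ near $t=-T$, and $\chi=0$ near $t=T$. For such $\chi$ we put
$$\mathcal D\chi=(D_x\chi,\mu D_t\chi)=N|\mathcal D\chi|,\qquad M\chi(x)=-T+\int_I\chi(x,t)\,dt,$$
where $|N|=1$.

If $v$ has values in $[\min\varphi,\max\varphi]$, then $|\mathcal D\chi_v|(B\times I)=A(v;B)$ for Borel sets $B$. This is the coarea formula for $\mu=0$, and the formula for the perimeter of a subgraph for $\mu=1$. The projection $(x,t)\mapsto x$ maps $\mathcal D\chi$ to $(DM\chi,-\mu\,dx)$. Hence every admissible $\chi$ satisfies
$$|\mathcal D\chi|(Q\cup\Sigma)=|\mathcal D\chi|(Q)+\int_\Sigma|\chi-\chi_\varphi|\ \ge\ J(M\chi)\ \ge\ m,\tag{5}$$
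with equality for $\chi=\chi_u$, $u\in S$. On $\Sigma$, the measure $|\mathcal D\chi_u|$ is surface measure on
$$W_u=\{(y,t)\in\Sigma:\ t\text{ lies strictly between }u(y)\text{ and }\varphi(y)\},$$
and $N=\pm\nu$ there.

For $\mu=0$ and $E\subset G$ let $J_t(E)=\operatorname{Per}(E;G)+\int_{\partial G}|1_E-1_{\{\varphi>t\}}|$. If $u\in S$, then $\{u>t\}$ minimizes $J_t$ for every $t$. To see this, replace $\chi_u$ by $1_E$ on $G\times(t,t+\tau)$, apply (5), divide by $\tau$ and use lower semicontinuity as $\tau\downarrow0$.

Let $Z(x,t)\in\mathbb R^n$ be a bounded field with bounded, uniformly continuous derivative. Put $\Phi=\mathrm{id}+wZ$ and $\operatorname{div}_NZ=\operatorname{div}Z-N\cdot DZ\,N$. The area formula, applied on each level $t$ if $\mu=0$, gives as $w\downarrow0$
$$|\mathcal D(\chi\circ\Phi^{\mp1})|(\Phi^{\pm1}(B))=\int_B\big(1\pm w\operatorname{div}_NZ+o(w)\big)\,d|\mathcal D\chi|.\tag{6}$$
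The bound on the error term depends only on $Z$.

Fix $\theta\in C_c^\infty(-d_0,d_0)$ with $\theta=1$ near $0$. For a function $a$ on $\Sigma$ put
$$Z_a(x,t)=\theta(d(x))\,a(\pi x,t)\,\nu(x).$$
If $a$ is $C^1$, then $\operatorname{div}_\nu Z_a=a\,\Delta d$ near $\Sigma$.

**Definition 2.2.** $\mathcal B$ is the set of nonnegative $b\in C_c^1(\Sigma)$ that vanish near the graph of $\varphi|_{\partial G}$.

This graph is a compact null subset of $\Sigma$. Hence each bounded Borel function $b\ge0$ on $\Sigma$ is the a.e. limit of a uniformly bounded sequence in $\mathcal B$.

We need Reshetnyak's continuity theorem [1, Theorem 2.39].

**Theorem 2.1.** *Let finite vector measures $N_k\lambda_k$ on an open set converge weakly\* to $N\lambda$, where $\lambda_k,\lambda\ge0$ and $|N_k|=|N|=1$. If the total masses of $\lambda_k$ converge to that of $\lambda$, then $\int f(x,N_k)\,d\lambda_k\to\int f(x,N)\,d\lambda$ for every bounded continuous $f$.*

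For a set $E$ of locally finite perimeter, $\partial E$ denotes the support of $D1_E$. Part (i) below is the regularity theorem for the obstacle problem [15], [6], [20]. Part (ii) is Simon's strict maximum principle [19], in the form of [21, Theorem 2.2].

**Theorem 2.2.** (i) *Let $D\subset\mathbb R^k$ be open with $C^2$ boundary. Suppose that $E\subset D$ minimizes perimeter among subsets of $D$ near a point $x_0\in\partial E\cap\partial D$. Then, near $x_0$, $E$ is the epigraph of a $C^{1,1}$ function over the tangent plane of $\partial D$. The mean curvature of $\partial E$ vanishes in $D$ and equals that of $\partial D$ a.e. on $\partial E\cap\partial D$.*

(ii) *If $E'\subset E$ both minimize perimeter near $x_0\in\partial E\cap\partial E'$, then $\partial E=\partial E'$ near $x_0$.*

## 3. Regularization

We write $w=\epsilon^{1/p}$. Until the examples, constants $C$ depend only on $G$, $\varphi$, $p$ and fixed cutoff functions and mollifiers. Terms $o(\cdot)$ refer to $w\downarrow0$ with all auxiliary functions fixed.

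Both estimates for $m_\epsilon$ come from moving the level $t$ through a distance $w\,b(y,t)$ along the normals to $\partial G$. The first lemma says that, for $b\in\mathcal B$, the interior part of a solution does not contribute to first order.

**Lemma 3.1.** *If $u\in S$ and $b\in\mathcal B$, then $\int_Q\operatorname{div}_NZ_b\,d|\mathcal D\chi_u|=0$.*

*Proof.* Let $\mu=1$ and $E=Q\cap\{\chi_u=1\}$. By (5) and (6), the integral vanishes if $Z_b$ is replaced by a field with compact support in $Q$. By a partition of unity, it therefore suffices to consider a $C^1$ field $Z=c\nu$ supported in a small ball centered at a point of $\Sigma$ off the graph of $\varphi$.

If the center lies above the graph, (5) says that $E$ minimizes perimeter in the ball among subsets of $Q$. If it lies below, we replace $E$ by $Q\setminus E$ and reach the same conclusion. By Theorem 2.2(i), the part of $\partial E$ in a sufficiently small ball is empty or a $C^{1,1}$ hypersurface. The divergence theorem on it gives
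$$\int_{\partial E}\operatorname{div}_NZ=\int_{\partial E\cap\Sigma}\kappa c .$$
On $\partial E\cap\Sigma$ we have $\operatorname{div}_NZ=\kappa c$. Hence the integral over $\partial E\cap Q$ is zero.

For $\mu=0$, apply the same argument in $\mathbb R^n$ to the minimizer $\{u>t\}$ of $J_t$. This is possible because $b(\cdot,t)$ vanishes near $\{\varphi=t\}$. Then integrate in $t$. $\square$

**Lemma 3.2.** *Let $u\in S$, $b\in\mathcal B$ and $0\le\eta\le1$. Put $a=b+2\eta$, $\Phi=\mathrm{id}+wZ_a$ and $v_w=M(\chi_u\circ\Phi^{-1})$. For small $w$ we have $v_w=\varphi$ where $d<2\eta w$, and*
$$J(v_w)\le m+w\int_{W_u}\kappa b+C\eta w+o(w).\tag{7}$$
*Moreover, $u=\varphi$ a.e. on $\{\kappa<0\}$.*

*Proof.* Let $\chi=\chi_u\circ\Phi^{-1}$. Since $\Phi$ moves points along normals, $\chi=\chi_\varphi$ on the open set $\{d(x)<w\,a(\pi x,t)\}$. This gives the first assertion.

Split $Q\cup\Sigma$ into $\Phi(Q)$, $\Phi(\Sigma)$ and $\{0\le d<wa\}$. By (6) and Lemma 3.1,
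$$|\mathcal D\chi|(\Phi(Q))\le|\mathcal D\chi_u|(Q)+C\eta w+o(w),\qquad|\mathcal D\chi|(\Phi(\Sigma))=\int_{W_u}(1+w\kappa a)+o(w).$$
In the third set, $|\mathcal D\chi|$ is carried by the graph of $\varphi$, where $a=2\eta$. Its mass is thus at most $C\eta w$. Now (7) follows from (5).

Taking $\eta=0$ and using $J(v_w)\ge m$, we get $\int_{W_u}\kappa b\ge0$ for all $b\in\mathcal B$. Hence $\kappa\ge0$ a.e. on $W_u$. $\square$

**Proposition 3.1.** *For every $u\in S$, $\ \limsup_{\epsilon\to0}(m_\epsilon-m)/w\le\Lambda(u)$.*

*Proof.* Fix $b\in\mathcal B$ and $\eta\in(0,1)$, and keep the notation of Lemma 3.2. Choose $r\in C^\infty(\mathbb R^n)$ such that $r\ge\eta$, $r=\eta$ outside a compact subset of $G$, and
$$\int_Gr^{1-p}\,d|Du|\le\eta.\tag{8}$$
Such an $r$ exists by dominated convergence, since we may let $r\to\infty$ pointwise in $G$. Let $\rho$ be a radial mollifier supported in the unit ball, and put
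$$\Psi_\xi(x)=x+w\,r(x)\xi,\qquad\tilde v_w=\int v_w\circ\Psi_\xi\ \rho(\xi)\,d\xi .$$

*Step 1: the functional $J$.* For small $w$ we have $\Psi_\xi(G)\subset\{d>-\eta w\}$. Apply (6) to $\chi_{v_w}$ and the field $r\xi$ on $\{d>-\eta w\}\times I$. The first order term is odd in $\xi$ and vanishes on averaging. By convexity,
$$A(\tilde v_w;G)\le(1+o(w))\,A(v_w;\{d>-\eta w\})\le J(v_w)+C\eta w+o(w).$$
On the strip $\{0\le d\le\eta w\}$, the function $\tilde v_w$ is a mollification of $\varphi$ at scale $\eta w$. Hence
$$\hat v_w=\tilde v_w+\Big(1-\frac d{\eta w}\Big)^+(\varphi-\tilde v_w)$$
belongs to $\Pi$ and satisfies $|\nabla\hat v_w|\le C$ on that strip. Using $\hat v_w$ as a competitor and applying (7), we obtain
$$\frac{m_\epsilon-m}{w}\le\int_{W_u}\kappa b+\frac{w^{p-1}}p\int_G|\nabla\tilde v_w|^p+C\eta+o(1).\tag{9}$$

*Step 2: the penalty away from the boundary.* Differentiating the kernel gives $|\nabla\tilde v_w|\le C/(wr)$ for small $w$. Let $K=\max a+\eta$. For small $w$, each $\Psi_\xi$ maps $\{d>Kw\}$ into $\{d>w\max a\}$, and the product of the latter set with $I$ lies in $\Phi(Q)$. Since $\Psi_\xi$ and $\Phi$ tend to the identity in $C^1$,
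$$w^{p-1}\int_{\{d>Kw\}}|\nabla\tilde v_w|^p\le C\int_{\{d>Kw\}}r^{1-p}|\nabla\tilde v_w|\le C\int_{\{d>w\max a\}}r^{1-p}\,d|Dv_w|\le C\int_Gr^{1-p}\,d|Du| .$$
By (8), this is at most $C\eta$.

*Step 3: the penalty near the boundary.* On $\{0<d<Kw\}$ we have $r=\eta$ for small $w$. For a.e. $y\in\partial G$, the functions $\xi\mapsto u(y+w\xi)$ converge in $L^1_{\rm loc}$ to $u(y)$ on $\{\xi\cdot\nu(y)>0\}$ and to $\varphi(y)$ on the opposite half-space. In the variable $\xi$, the map $\Phi(\cdot,t)$ converges in $C^1_{\rm loc}$ to translation by $a(y,t)\nu(y)$. Integrating in $t$, we find
$$v_w(y+w\xi)\to u(y)+\operatorname{sign}(\varphi(y)-u(y))\,H_b(y,\xi\cdot\nu(y)-2\eta)\quad\text{in }L^1_{\rm loc},$$
where
$$H_b(y,s)=\big|\{t:(y,t)\in W_u,\ b(y,t)>s\}\big|,\qquad s\in\mathbb R.$$
Let $\rho_\eta$ be the one-dimensional marginal of $\eta^{-n}\rho(\cdot/\eta)$. Then $w|\nabla\tilde v_w|(y+ws\nu)$ converges boundedly to $|\rho_\eta'*H_b|(y,s-2\eta)$, the convolution being taken in $s$. Also $\int_{W_u}\kappa b=\int_{\partial G}\kappa\int_0^\infty H_b\,ds$. Thus (9) yields
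$$\limsup_{\epsilon\to0}\frac{m_\epsilon-m}{w}\le\int_{\partial G}\Big(\kappa\int_0^\infty H_b\,ds+\frac1p\int_{\mathbb R}|\rho_\eta'*H_b|^p\,ds\Big)+C\eta.\tag{10}$$

*Step 4: the choice of $b$.* For fixed $\eta$, the right side of (10) is continuous under bounded a.e. convergence of $b$. So (10) holds for every bounded Borel $b\ge0$. Put $h=|u-\varphi|$ and $k=\kappa^++\eta$ on $\partial G$, and on $W_u$ take
$$b(y,t)=q(qk)^{-1/p}\big(h^{1/q}-|t-u(y)|^{1/q}\big).$$
Then $H=H_b$ equals $h$ for $s\le0$, and for $s\ge0$
$$H=\Big[\big(h^{1/q}-(qk)^{1/p}s/q\big)^+\Big]^q,\qquad|\partial_sH|^p=qkH .$$
By Jensen's inequality, the integrand in (10) is at most
$$\int_0^\infty\Big(kH+\frac1p|\partial_sH|^p\Big)ds=\int_0^h(qkz)^{1/q}\,dz=c_pk^{1/q}h^{1+1/q}.$$
Letting $\eta\to0$ gives the assertion. $\square$

For the lower estimate we move the levels of an arbitrary competitor towards the boundary.

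**Lemma 3.3.** *Let $b\in\mathcal B$, and let $v\in\Pi$ have values in $[\min\varphi,\max\varphi]$. For $(y,t)\in\Sigma$ put $g(y,t,s)=|\chi_v(y+ws\nu,t)-\chi_\varphi(y,t)|$. Then*
$$\frac{J(v)-m}{w}\ge\int_Q\operatorname{div}_NZ_b\,d|\mathcal D\chi_v|-\int_\Sigma\kappa\int_0^bg\,ds-o(1)J(v),$$
*where $o(1)$ does not depend on $v$.*

*Proof.* We use one-dimensional sections of $BV$ functions [1, Section 3.11] in the coordinates $(y,s,t)$. For a.e. $(y,t)$, the function $g$ has bounded variation in $s$, and we take it right continuous. Since $v\in\Pi$, it vanishes at $s=0$.

Let $\Phi=\mathrm{id}+wZ_b$ and $L=\{0<d(x)\le w\,b(\pi x,t)\}$, so that $\Phi(Q)=Q\setminus L$. The restriction of $\chi_v\circ\Phi$ to $Q$, extended by $\chi_\varphi$, is admissible. Its inner trace differs from $\chi_\varphi$ by $g(y,t,b)$ in absolute value. By (5) and (6),
$$\int_{Q\setminus L}(1-w\operatorname{div}_NZ_b)\,d|\mathcal D\chi_v|+\int_\Sigma g(y,t,b)\ge m-o(w)J(v).\tag{11}$$

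On $L$ we have $|\operatorname{div}_NZ_b-\kappa b|\le o(1)+C_b\sqrt{1-|N\cdot\nu|}$. Young's inequality therefore gives
$$1-w\operatorname{div}_NZ_b\ge(1-w\kappa b)\,|N\cdot\nu|-o(w).$$
The measure $|N\cdot\nu||\mathcal D\chi_v|=|\nu\cdot D_x\chi_v|$ disintegrates over $\Sigma$ into the measures $j(y,ws)|\partial_sg|$. Moreover, $(1-w\kappa b)j(y,ws)=1-w\kappa(b-s)+O(w^2)$. Up to an error $o(w)J(v)$, the integral of $1-w\operatorname{div}_NZ_b$ over $L$ is thus at least
$$\int_\Sigma\int_{(0,b]}\big(1-w\kappa(b-s)\big)\,dg=\int_\Sigma\Big(g(y,t,b)-w\kappa\int_0^bg\,ds\Big).$$
Combine this with (11), and recall that $|\mathcal D\chi_v|(Q)=J(v)$. $\square$

**Proposition 3.2.** *Let $\epsilon_k\to0$, $v_k\in\Pi$, $J(v_k)\to m$ and $v_k\to u$ in $L^1(G)$. Then $u\in S$ and*
$$\liminf_{k\to\infty}\frac{J_{\epsilon_k}(v_k)-m}{w_k}\ge\Lambda(u).$$

*Proof.* Lower semicontinuity gives $u\in S$. We may truncate $v_k$ to $[\min\varphi,\max\varphi]$. The measures $\mathcal D\chi_{v_k}$ converge weakly\* to $\mathcal D\chi_u$ on $(G\cup U)\times I$, with convergence of the total masses. They vanish on $\Sigma$ and agree with $\mathcal D\chi_u$ outside $Q\cup\Sigma$. For $b\in\mathcal B$, Theorem 2.1 and Lemma 3.1 give
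$$\int_Q\operatorname{div}_NZ_b\,d|\mathcal D\chi_{v_k}|\to\int_{Q\cup\Sigma}\operatorname{div}_NZ_b\,d|\mathcal D\chi_u|=\int_{W_u}\kappa b .$$
By Lemma 3.3,
$$\frac{J(v_k)-m}{w_k}\ge\int_\Sigma\kappa\int_0^b(1_{W_u}-g_k)\,ds-o(1).\tag{12}$$
The integral in (12) is Lipschitz in $b$ for the $L^1(\Sigma)$ norm, uniformly in $k$. Hence (12) holds for every bounded Borel $b\ge0$.

Put $h=|u-\varphi|$. For $R>0$ let
$$P_R=\{y\in\partial G:\ \kappa>0,\ \kappa R\ge(q\kappa h)^{1/q}\}.$$
Take $b=R$ on $W_u\cap(P_R\times I)$ and $b=0$ elsewhere. The integral of $1-g_k$ over $\{t:(y,t)\in W_u\}$ is
$$H_k(y,s)=\min\Big\{h(y),\ \big[\operatorname{sign}(\varphi(y)-u(y))\,\big(v_k(y+w_ks\nu)-u(y)\big)\big]^+\Big\}.$$
For a.e. $y$ this function is absolutely continuous in $s$, with $H_k(y,0)=h(y)$ and $|\partial_sH_k|\le w_k|\nabla v_k|$. Adding the penalty to (12), we get
$$\frac{J_{\epsilon_k}(v_k)-m}{w_k}\ge(1-o(1))\int_{P_R}\int_0^R\Big(\kappa H_k+\frac1p|\partial_sH_k|^p\Big)ds-o(1).$$

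Fix $y\in P_R$ and let $h_0=\min_{[0,R]}H_k(y,\cdot)$. By Young's inequality,
$$\kappa(H_k-h_0)+\frac1p|\partial_sH_k|^p\ge\big(q\kappa(H_k-h_0)\big)^{1/q}|\partial_sH_k| .$$
The inner integral is therefore at least
$$\kappa Rh_0+\int_0^{h-h_0}(q\kappa z)^{1/q}dz\ge\int_0^h(q\kappa z)^{1/q}dz=c_p\kappa^{1/q}h^{1+1/q}.$$
Finally, $P_R$ increases to $\{\kappa>0\}$ as $R\to\infty$. $\square$

We now show that the part of the boundary entering $\Lambda$ determines a solution. The comparison of level sets follows the pattern of [21], [12]. Here, however, the level surfaces may lie along $\partial G$.

**Proposition 3.3.** *If $u_1,u_2\in S$ have the same trace a.e. on $\{\kappa>0\}$, then $u_1=u_2$.*

*Proof.* By Lemma 3.2 the traces agree a.e. on $\{\kappa\ne0\}$. This is a nonempty open subset of $\partial G$, since $G$ is bounded. If $\mu=1$, the solutions are smooth in $G$ [10, Chapter 14]. By strict convexity they differ by a constant, which must be zero.

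Let $\mu=0$ and $s<t$. Put $E_1=\{u_1>t\}$, $E_2=\{u_2>s\}$, both taken in $G$, and $V=E_1\setminus E_2$. It suffices to prove that $|V|=0$. This gives $u_1\le u_2$, and the roles can be exchanged.

Submodularity of the perimeter and the inclusion $\{\varphi>t\}\subset\{\varphi>s\}$ give
$$J_t(E_1\cap E_2)+J_s(E_1\cup E_2)\le J_t(E_1)+J_s(E_2).$$
So $E_1\cap E_2$ minimizes $J_t$, and $E_1\cup E_2$ minimizes $J_s$. Since $u_1-u_2>t-s$ on $V$,
$$V\text{ has density zero at a.e. point of }\{\kappa\neq0\}.\tag{13}$$

Suppose that $|V|>0$, and let $x_0$ be a point of the essential support of $1_V$ with largest norm. If $x_0\in G$, or if $x_0\in\partial G$ and $\varphi(x_0)<t$, put
$$E=E_1,\qquad E'=E_1\cap E_2.$$
Otherwise $x_0\in\partial G$ and $\varphi(x_0)>s$, and we put
$$E=G\setminus E_2,\qquad E'=G\setminus(E_1\cup E_2).$$
In all cases $E'\subset E\subset G$ and $E\setminus E'=V$. Both sets minimize perimeter near $x_0$ among subsets of $G$.

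*Case 1: $x_0\in G$.* If $x_0\in\partial E\cap\partial E'$, Theorem 2.2(ii) and the inclusion $E'\subset E$ show that $V$ is null near $x_0$, a contradiction. Otherwise $V$ coincides near $x_0$ with $E$ or with the complement of $E'$, and so minimizes perimeter there. But $V$ lies, up to a null set, in the ball $\{|x|\le|x_0|\}$. Cutting off a small cap at $x_0$ by a hyperplane is then a local modification that strictly lowers the perimeter, again a contradiction.

*Case 2: $x_0\in\partial G$.* Then $x_0\in\partial E$, and Theorem 2.2(i) applies to $E$.

If $x_0\notin\partial E'$, then $V=E$ near $x_0$. At points of $\partial E\cap\partial G$ near $x_0$ the set $E$ has density $1/2$. By (13), $\kappa=0$ at almost all of them. Thus $\partial E$ has zero mean curvature a.e., and is a smooth minimal hypersurface near $x_0$. It touches the sphere $\{|x|=|x_0|\}$ from inside, which is impossible.

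If $x_0\in\partial E'$, then near $x_0$ the sets $G$, $E$, $E'$ are epigraphs of $C^{1,1}$ functions $f_0\le f\le f'$, all equal at the point corresponding to $x_0$. By (13), the contact sets $\{f=f_0\}$ and $\{f'=f_0\}$ agree a.e. where $\kappa\ne0$. Theorem 2.2(i) now gives
$$\operatorname{div}\frac{\nabla f}{\sqrt{1+|\nabla f|^2}}=\operatorname{div}\frac{\nabla f'}{\sqrt{1+|\nabla f'|^2}}\quad\text{a.e.}$$
Hence $f'-f\ge0$ solves a homogeneous uniformly elliptic linear equation in divergence form, and vanishes at a point. By Harnack's inequality it vanishes nearby. So $V$ is null near $x_0$, a contradiction. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $G\subset\mathbb R^n$, $n\ge2$, be a bounded $C^2$ domain, let $\varphi$ be Lipschitz, $\mu\in\{0,1\}$ and $1<p<\infty$. Then $\Lambda$ has exactly one minimizer $u^*$ on $S$, and the following hold as $\epsilon\to0$.*

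(i) *$u_\epsilon\to u^*$ in $L^r(G)$ for every $r<\infty$, and $J(u_\epsilon)\to m$.*

(ii) *$m_\epsilon=m+\epsilon^{1/p}\Lambda(u^*)+o(\epsilon^{1/p})$.*

(iii) *$\epsilon^{1/q}\int_G|\nabla u_\epsilon|^p\to\Lambda(u^*)$.*

(iv) *If $v_\epsilon\in\Pi$ and $J_\epsilon(v_\epsilon)=m_\epsilon+o(\epsilon^{1/p})$, then $v_\epsilon\to u^*$ in $L^1(G)$.*

*Proof.* Let $v_\epsilon$ be as in (iv). Proposition 3.1 gives $J(v_\epsilon)\to m$. Hence every sequence $\epsilon_k\to0$ has a subsequence along which $v_{\epsilon_k}$ converges in $L^1$ to some $u\in S$. Along this subsequence, Propositions 3.2 and 3.1 give
$$\Lambda(u)\le\liminf\frac{m_{\epsilon_k}-m}{w_k}\le\limsup\frac{m_{\epsilon_k}-m}{w_k}\le\inf_S\Lambda .$$
Thus $u$ minimizes $\Lambda$ on $S$. The set $S$ is convex and $z\mapsto|z|^{1+1/q}$ is strictly convex. So any two minimizers have the same trace a.e. on $\{\kappa>0\}$, and they coincide by Proposition 3.3. Since the sequence was arbitrary, (ii) and (iv) follow. So does (i), because the $u_\epsilon$ are uniformly bounded.

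For $\lambda>0$ we have
$$m_{\lambda\epsilon}\le m_\epsilon+(\lambda-1)\frac\epsilon p\int_G|\nabla u_\epsilon|^p .$$
Insert (ii), divide by $\epsilon^{1/p}$ and let $\epsilon\to0$. Then letting $\lambda\to1$ from both sides gives (iii). $\square$

The selection is stable under errors in the data of size $o(\epsilon^{1/p})$. The condition imposed in [9, Theorem 3.2] is $o(\epsilon)$.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\psi_\epsilon\in X$ and $f_\epsilon\in Y^*$ satisfy $\beta_\epsilon:=\|\psi_\epsilon\|_X+\|f_\epsilon\|_{Y^*}=o(\epsilon^{1/p})$. Let $y_\epsilon$ minimize $A(v;G)+\frac\epsilon p\int_G|\nabla v|^p-\langle f_\epsilon,v\rangle$ over $\Pi+\psi_\epsilon$. Then $y_\epsilon\to u^*$ in $L^1(G)$.*

*Proof.* Let $F_\epsilon$ be the sum of the first two terms. Where $F_\epsilon$ is bounded, adding $\pm\psi_\epsilon$ to the argument changes it by $O(\beta_\epsilon)$. Also $\|v\|_Y\le C(1+F_\epsilon(v))$ on $\Pi+\psi_\epsilon$ for small $\epsilon$. Comparison with $u_\epsilon+\psi_\epsilon$ shows first that $F_\epsilon(y_\epsilon)$ is bounded, and then that $J_\epsilon(y_\epsilon-\psi_\epsilon)\le m_\epsilon+O(\beta_\epsilon)$. Apply Theorem 3.1(iv). $\square$

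We turn to examples. From now on $n=2$ and $\mu=0$.

**Example 3.1.** Let $P$ be the pentagon with vertices $(\pm2,0)$, $(\pm2,1)$ and $(0,1-\tau)$, where $\tau>0$ is small, and let $K_\pm=P\cap\{\pm x_1\ge c\}$. Round off all corners of these three polygons, in the same way at common corners. We require the new boundaries to be $C^\infty$ and to consist of segments and of open arcs of nonzero curvature, the latter of total length less than $1/100$. Put
$$\Gamma_0=\partial K_+\cup\partial K_-,\qquad\Gamma_1=\partial P.$$
For small $\tau$ and fine rounding, the difference of their lengths is close to $2-4c$. So we can choose $c$ near $1/2$ such that both have the same length $\ell$.

Let $\gamma_\pm=\partial K_\pm\setminus\Gamma_1$, and let $\gamma_*$ be the upper arc of $\Gamma_1$ over $|x_1|\le1/8$. Choose a smooth Jordan domain $D$ with $P\subset\overline D$ and $P\cap\partial D=\gamma_*$. Put
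$$G=D\setminus(K_+\cup K_-),\qquad V=P\setminus(K_+\cup K_-),\qquad\varphi=1\text{ on }\Gamma_0,\quad\varphi=0\text{ on }\partial D.$$

We also allow the three convex arcs $\gamma_+,\gamma_-,\gamma_*$ to be replaced by convex arcs in a fixed small $C^1$ neighborhood, with the same lengths, endpoints and end tangents. The result is called a *model domain* if $\partial D$, $\Gamma_0$, $\Gamma_1$ remain $C^\infty$, and $\Gamma_0$, $\Gamma_1$ remain finite unions of segments and open arcs of nonzero curvature.

In a model domain, the curves $\partial K_\pm$ and $\Gamma_1$ bend only where they wrap around the complement of $G$. They are therefore closed geodesics of the nonpositively curved length space $\overline G$. Each is the unique shortest curve in its free homotopy class, because its curved parts exclude a flat strip [7, Chapters II.2, II.4 and II.6].

Let $\mathcal V$ be the set of smooth $v:\overline G\to[0,1]$ equal to $\varphi$ near $\partial G$. If $v\in\mathcal V$ and $t\in(0,1)$ is a regular value, then $\{v=t\}$ is a finite union of Jordan curves, and each of $K_\pm$ is enclosed by one of them. Call $t$ of *type* $1$ if some curve encloses both, and of *type* $0$ otherwise. A level of type $i$ contains a set $\sigma_t$ of one or two curves homotopic to the components of $\Gamma_i$. Hence $|\sigma_t|\ge\ell$.

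By the Arzelà–Ascoli theorem and uniqueness, $\sigma_t$ is uniformly close to $\Gamma_i$, in a suitable parametrization, when $|\sigma_t|$ is close to $\ell$. If the whole level has length close to $\ell$, its remaining curves enclose a small area. Let $\lambda(v)$ be the measure of the set of levels of type $1$. The coarea formula now shows, for $v_k\in\mathcal V$, that $J(v_k)\ge\ell$ and
$$J(v_k)\to\ell\quad\Longrightarrow\quad v_k-\lambda(v_k)1_V\to0\ \text{ in }L^1(G).\tag{14}$$
Every $u\in S$ is an $L^1$ limit of elements $v_k\in\mathcal V$ with $J(v_k)\to J(u)$, and $J(0)=J(1_V)=\ell$. Consequently
$$m=\ell,\qquad S=\{\lambda1_V:0\le\lambda\le1\}.$$

Put $a=\int_{\gamma_+\cup\gamma_-}\kappa^{1/q}$ and $a_*=\int_{\gamma_*}\kappa^{1/q}$. Up to an additive constant, $\Lambda(\lambda1_V)$ equals $c_p\big(a(1-\lambda)^{1+1/q}+a_*\lambda^{1+1/q}\big)$. Theorem 3.1 gives
$$u_\epsilon\to\frac{a^q}{a^q+a_*^q}\,1_V.\tag{15}$$
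$\square$

For $\delta>0$, let $z_\delta$ be the minimizer of $\int_G|\nabla v|^{1+\delta}$ with boundary values $\varphi$. These functions obey a different selection rule.

**Lemma 3.4.** *In a model domain, let $\ell_i$ be the length of the part of $\Gamma_i$ with nonzero curvature, $i=0,1$. If $\ell_i<\ell_{1-i}$, then $z_\delta\to i\,1_V$ in $L^1(G)$ as $\delta\to0$.*

*Proof.* Put $L_\delta=\delta\log(1/\delta)$ and $e_i=(\ell+\ell_i)/2$. Near $\Gamma_i$ we use normal coordinates $(s,r)$, where $s$ is arclength and $r>0$ outside. Let $k(s)$ be the curvature. Over a curved part of $\Gamma_i$, only the side away from the center of curvature meets $G$. Thus, in a thin tube, the metric of $G$ is
$$dr^2+(1+|kr|)^2ds^2.\tag{16}$$

*Upper estimate.* Choose a smooth $g\ge0$ on $\Gamma_i$ that is positive exactly in the interior of the segments, and put $\omega=\delta+\sqrt\delta\,g$. Choose a smooth $\beta:\Gamma_i\to[0,1]$ equal to $0$ near $\Gamma_i\cap\Gamma_0$ and to $1$ near $\Gamma_i\cap\partial D$. Let
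$$v=1-\beta-r/\omega\quad\text{for }-\beta\omega<r<(1-\beta)\omega,$$
with $v=1$ on the inner side of this layer and $v=0$ on the outer side. For small $\delta$, $v$ has boundary values $\varphi$. In the layer $|\nabla v|=(1+O(\delta))/\omega$, and the Jacobian is $1+O(\delta)$. Therefore, for $i=0,1$,
$$\int_G|\nabla z_\delta|^{1+\delta}\le(1+O(\delta))\int_{\Gamma_i}\omega^{-\delta}ds=\ell+(e_i+o(1))L_\delta.\tag{17}$$

*Lower estimate.* Fix $\eta\in(0,1)$ and put $\psi=(1-\eta)\log^+\big(1/\operatorname{dist}(\cdot,\Gamma_0\cup\Gamma_1)\big)$. Then $e^\psi$ is integrable on $G$. For $z\ge0$,
$$z^{1+\delta}\ge z+\delta z\log z\ge(1+\delta\psi)z-\delta e^\psi.$$
So every $v\in\mathcal V$ satisfies
$$\int_G|\nabla v|^{1+\delta}\ge\int_0^1\int_{\sigma_t}(1+\delta\psi)\,dt-C_\eta\delta.\tag{18}$$

Consider a level $t$ of type $i$. If $|\sigma_t|\ge\ell+\ell L_\delta$, the inner integral is at least $\ell+e_iL_\delta$. Otherwise, for small $\delta$, the set $\sigma_t$ lies in the tube and projects onto $\Gamma_i$. Parametrize it by arclength. By (16), $|\dot s|=\sqrt{1-\dot r^2}/(1+|kr|)$, and hence
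$$\int_{\sigma_t}(\dot r^2+|kr|)\le C\int_{\sigma_t}(1-|\dot s|)\le C(|\sigma_t|-\ell)\le CL_\delta .$$
Each component of $\Gamma_i$ has a curved part. So on each component of $\sigma_t$ we have $\min|r|\le CL_\delta$, and therefore $\max|r|\le C\sqrt{L_\delta}$.

Let $r_0(s)$ be the least value of $|r|$ at a point of $\sigma_t$ over $s$. Since $|\dot s|\le1$, we have $\int_{\Gamma_i}|k|r_0\,ds\le CL_\delta$. Thus $r_0\le\delta^{1-\eta}$ on the curved part of $\Gamma_i$, except on a set of length $o(1)$. It follows that
$$\int_{\sigma_t}\psi\ge(1-\eta)\int_{\Gamma_i}\log\frac1{r_0}\,ds\ge\big((1-\eta)^2e_i-o(1)\big)\log\frac1\delta ,$$
uniformly in $v$ and $t$. As $\eta$ is arbitrary, (18) gives, uniformly in $v\in\mathcal V$,
$$\int_G|\nabla v|^{1+\delta}\ge\ell+\big((1-\lambda(v))e_0+\lambda(v)e_1-o(1)\big)L_\delta.\tag{19}$$

Approximate $z_\delta$ by $v_\delta\in\mathcal V$ to within $\delta$, both in $L^1$ and in energy. If $\ell_i<\ell_{1-i}$, then (17) and (19) force $\lambda(v_\delta)\to i$. By (17) and Hölder's inequality, $J(v_\delta)\to\ell$. The assertion follows from (14). $\square$

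**Theorem 3.2.** (i) *For every $p\in(1,\infty)$ there are a bounded planar domain, of class $C^{1,\alpha}$ for all $\alpha<1$, and locally constant boundary data for which the solutions $u_\epsilon$ of (2) with $\mu=0$ have no limit in $L^1$ as $\epsilon\to0$.*

(ii) *There are a bounded planar $C^\infty$ domain and locally constant boundary data for which the $(1+\delta)$-harmonic functions $z_\delta$ have no limit in $L^1$ as $\delta\to0$.*

*Proof.* We begin with two observations.

First, extend $u_\epsilon$ and $z_\delta$ by $1$ on $K_\pm$ and by $0$ outside $D$. For fixed $\epsilon$ or $\delta$, they depend continuously in $L^1(\mathbb R^2)$ on the boundary curves in the $C^1$ topology. Indeed, nearby domains are related by diffeomorphisms that are $C^1$-close to the identity, and the minimizers are unique.

Second, describe one of the arcs $\gamma_\pm,\gamma_*$ of a model domain by its curvature $k\ge0$, as a function of arclength $s\in[0,l]$. In complex notation, the derivative of the final tangent angle and the endpoint in the direction $\dot k$ is
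$$\int_0^l\dot k(s)\,\big(1,\ \mathrm i(\gamma(l)-\gamma(s))\big)\,ds .$$
The functions $1,x_1,x_2$ are linearly independent on a curved arc. So this derivative is invertible on the span of three suitable functions in $C_c^\infty(\{k>0\})$. By the implicit function theorem, any perturbation of $k$ with a small enough primitive can be corrected by a combination of these three functions so as to restore the endpoint and end tangent. The correction tends to zero with the supremum norm of the primitive, and the length is unchanged.

(i) Let $g$ be smooth, positive and periodic with mean $1$, and let the mean of $g^{1/q}$ be small. Such a $g$ exists because $q>1$. Replace $k(s)$ by $k(s)g(Ns)$ and make the above correction. As $N\to\infty$, the curvatures stay bounded and the tangent angles converge uniformly. Hence the arcs converge in every $C^{1,\alpha}$ with $\alpha<1$. For large $N$ the new curvature is nonnegative and has the same zeros as $k$, so we obtain model domains. The integral of its power $1/q$ tends to $\int k^{1/q}$ times the mean of $g^{1/q}$.

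Thus an arbitrarily small $C^{1,\alpha}$ perturbation makes either of the numbers $a,a_*$ in (15) as small as we wish, and leaves the other unchanged.

Fix a disc that lies in $V$ for all model domains. We construct model domains $G_j$ and numbers $\epsilon_j<1/j$ inductively. At each step, (15) lets us arrange that the mean of $u_{\epsilon_j}$ over the disc, computed in $G_j$, exceeds $3/4$ for even $j$ and is less than $1/4$ for odd $j$. We take the $j$th perturbation smaller than $2^{-j}$ in $C^{1,1-1/j}$. By the first observation, we can also take the successive perturbations so small that all these inequalities hold in the limit domain. That domain has the required properties.

(ii) In the initial domain, $|\ell_0-\ell_1|<1/100$, and each of $\gamma_+$ and $\gamma_*$ contains a segment of length $1/10$. Add to the curvature a small smooth bump that is positive exactly on a prescribed open subinterval of such a segment, and make the correction. The result is a model domain, arbitrarily close in $C^\infty$ to the previous one. It increases $\ell_0$ or $\ell_1$, respectively, by the length of the subinterval.

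We can therefore construct model domains $G_j$, $j\ge1$, with $\ell_0-\ell_1=(-1/2)^j/100$. The subintervals needed have total length at most $3/100$, so they can be chosen with disjoint closures. By Lemma 3.4, the limit of $z_\delta$ in $G_j$ is $1_V$ for even $j$ and $0$ for odd $j$. Choose $\delta_j<1/j$ and the successive perturbations as in (i), now with the $j$th perturbation smaller than $2^{-j}$ in $C^j$. The limit domain is $C^\infty$, and in it the means of $z_{\delta_j}$ over the disc do not converge. $\square$

## 4. Concluding remarks

For the two problems considered here, on $C^2$ domains and with Lipschitz data, the embedding method converges without the boundedness hypothesis of [9]. When $\Lambda(u^*)>0$, the regularized solutions grow in $X$ exactly like $\epsilon^{-1/(pq)}$, by Theorem 3.1(iii). The limit is then the solution that makes the leading coefficient of this growth least. In the domain of Theorem 3.2(ii), the scheme (2) converges for every $p$, while the approximation by $(1+\delta)$-harmonic functions does not.

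We have not treated boundaries of class $C^{1,1}$, or data that belong only to the trace space of $X$. When $\Lambda(u^*)=0$, Theorem 3.1 identifies the limit but gives only $m_\epsilon-m=o(\epsilon^{1/p})$. Our arguments use the geometry of level sets, and make no claim about general pseudo-monotone operators.
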